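# Selective MPC with Optimal Leakage for Differentially Private Key-Value Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective multi-party computation (MPC) aggregates key-value data on $\ell$ servers while letting them observe differentially private key counts. Its leakage bound always exceeds $0.48\lambda$, where $\lambda$ is the number of keys per client, and is infinite once half of the servers collude. We determine the optimal leakage in this architecture. For any number $c<\ell$ of colluding servers, exact aggregation with pure $\epsilon$-differentially private leakage is possible if and only if $\epsilon\ge\ln\frac{\ell}{\ell-c}$. This threshold does not depend on $\lambda$. It is smaller, by a factor of at least $\lambda(c+1)$, than any bound obtainable by changing the dummies or the analysis of the original protocol. At and above the threshold, the leakage and the output can use the same privacy budget, so the error approaches that of a trusted curator. Below it, the mean squared error must grow linearly with the number of clients, and we find the leading constant. For frequency estimation, we also determine the asymptotically optimal number of dummies.

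## 1 Introduction

Telemetry systems collect key-value pairs from many clients in order to publish the frequency and mean of each key. Local differential privacy (DP) protects these clients without a trusted server, but the error in a count grows with the square root of their number [2, 3]. MPC avoids this error. However, it becomes expensive when every pair must be matched to a secret key.

Humphries, Akhavan Mahdavi, Veitch, and Kerschbaum [1] introduced *selective MPC* to avoid both costs. Keys are visible, each pair is shared anonymously among $t$ randomly selected nodes out of $\ell$, and each key receives a number of dummies that is geometric with parameter $r$. Their main theorem, with its extension to $c$ colluding nodes, bounds the leakage by

$$\epsilon_L=\lambda\ln\max\left\{\frac1{1-r},\ \frac1{1-p_t}+1-r\right\},\qquad 1-p_t=\binom{\ell-c}{t}\Big/\binom{\ell}{t},\tag{1}$$

where $t=c+1$. This bound exceeds $0.48\lambda$ for all parameters, and the authors point to a tighter analysis as a way to lower it. The leakage is also deducted from the total budget $\epsilon$, so a statistic of sensitivity $\Delta$ receives noise of scale $\Delta/(\epsilon-\epsilon_L)$.

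The strongest later result we know on this form of leakage is due to Murakami, Sei, and Eriguchi [4], who analyze sampling combined with one-sided geometric dummies. In the present notation, their guarantee corresponds to $\lambda\ln\frac1{1-p_t}$. This still grows linearly in $\lambda$, behaves like $\lambda c(c+1)/\ell$ for large $\ell$, and is infinite for $c\ge\ell/2$.

In this paper, we show that the optimal value is

$$\epsilon^*=\ln\frac{\ell}{\ell-c}.$$

Our protocol has each client send all of its data, split into anonymous messages, to a single random node. The only secret sharing during collection is done by the dummy generator, which shares a correction that cancels its dummies.

Our results are the following.

- **Optimal leakage.** Exact aggregation is possible with leakage $\epsilon^*$ for every $\lambda$ and every $c<\ell$, and impossible with less (Theorem 6.1).
- **No additive privacy cost.** The leakage and the output of an $\epsilon_0$-DP mechanism can jointly satisfy $\max\{\epsilon^*,\epsilon_0+2\eta\}$-DP for any $\eta>0$ (Theorem 7.1).
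- **Optimal dummies.** For frequency estimation with one message per key held, we characterize the least number of dummies per key as the key domain grows (Theorem 8.1).
- **Optimal error below the threshold.** For $\epsilon<\epsilon^*$ and up to $m$ clients, the best mean squared error is $(1+o(1))\,m(1-\beta)/\beta$, where $\beta=(1-e^{-\epsilon})\ell/c$ (Theorem 8.2).

## 2 Preliminaries

### 2.1 Differential Privacy

Two datasets are *neighbouring* if one is obtained from the other by adding one client with all of its pairs. This is the user-level notion of [1].

**Definition 2.1 ([15]).** A randomized algorithm $M$ is $\epsilon$-DP if $\Pr[M(\mathcal S)\in T]\le e^\epsilon\Pr[M(\mathcal S')\in T]$ for every event $T$ and all neighbouring $\mathcal S,\mathcal S'$.

This guarantee is preserved by post-processing. Replacing one client's data by arbitrary other data costs at most $2\epsilon$.

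### 2.2 Secret Sharing

An additive sharing of $v\in\mathbb Z_Q$ consists of $\ell$ elements that are uniformly random subject to having sum $v$. Any $\ell-1$ of them are uniform and independent of $v$. Linear functions of shared values can be evaluated locally.

## 3 Problem Statement

### 3.1 Notation

There are $n$ keys and at most $m$ clients. Each client holds at most $\lambda\le n$ pairs with distinct keys. Values are $B$-bit non-negative integers, which covers bounded fixed-point values. The case $B=0$ is frequency estimation alone. We write $q_k$ for the frequency of key $k$ and $S_k$ for the sum of its values.

There are $\ell\ge2$ computation nodes. A *coalition* is a set of $c$ nodes, where $1\le c<\ell$. We set

$$p=\frac c\ell,\qquad \kappa=\frac{2-p}{1-p}>2,\qquad\text{so that}\qquad e^{\epsilon^*}=\frac1{1-p}=1-p+p\kappa.\tag{2}$$

We write $\mathbb N=\{0,1,\dots\}$, and $|z|$ for the sum of the entries of $z$. A probability mass function on non-negative arrays is zero at any array with a negative entry.

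### 3.2 Assumptions

Following [1], parties are semi-honest and channels to the nodes are secure and anonymous. A node therefore sees only the multiset of messages addressed to it. The dummy generator does not collude with the nodes; Section 5.3 removes the need for this separate party.

The desired output is that of an $\epsilon_0$-DP mechanism $M$, which takes $(q_k,S_k)_k$ as input and has a finite range $\mathcal Y$. Examples are the Laplace frequency and mean estimators, rounded and clipped to a finite grid. We assume no minimum frequency. For means, one may divide by $\max\{q_k,\gamma\}$ for a public $\gamma$.

### 3.3 System Architecture

Our lower bounds apply to all *upload protocols*, which have the following form.

1. Each client runs the same randomized algorithm on its input, with independent coins, and sends finitely many anonymous messages. An absent client sends nothing.
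2. The dummy generator, independently of the clients, sends finitely many anonymous messages. It may also send a private string to each node.
3. An ideal functionality publishes a randomized function of everything that the nodes received.

Message contents and lengths are unrestricted. The *leakage* to a coalition is what it receives in steps 1 and 2. Its *view* is the leakage together with the output. Either is called $\epsilon$-DP if it is $\epsilon$-DP for every coalition. A protocol is *exact* if the $\ell$ nodes together can recover $(q_k,S_k)_k$ with probability one. The protocol of [1] is an exact upload protocol.

## 4 Preliminary Solutions

We first examine how far better dummies alone can improve (1). The following lemma quantifies the familiar fact that padding by itself cannot give pure DP.

**Lemma 4.1.** *Suppose an upload protocol has $\epsilon$-DP leakage. For every input and every coalition $C$, a client sends nothing to $C$ with probability at least $e^{-\epsilon}$. Consequently, the probability that it sends any message at all is at most $(1-e^{-\epsilon})/p$.*

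*Proof.* Let $N$ count the anonymous messages that $C$ receives without this client, and let $N_0$ be the least value in its support. The client adds an independent number $A\ge0$ of messages. Thus
$$\Pr[N+A=N_0]=\Pr[N=N_0]\Pr[A=0],$$
and privacy gives $\Pr[A=0]\ge e^{-\epsilon}$. A uniformly random coalition meets any nonempty set of nodes with probability at least $p$. Averaging over $C$ gives the second statement. ∎

In [1], a client selects $c+1$ nodes independently for each of its $\lambda$ pairs. For any dummy distribution, Lemma 4.1 then forces infinite leakage if $\ell\le 2c$, and otherwise

$$\epsilon_L\ \ge\ \lambda\ln\frac1{1-p_t}\ =\ \lambda\sum_{i=0}^{c}\ln\frac{\ell-i}{\ell-c-i}\ \ge\ \lambda(c+1)\,\epsilon^*.\tag{3}$$

The selection step must therefore change. The factor $\lambda$ arises because a client makes $\lambda$ independent selections, and the factor $c+1$ because each selection contains $c+1$ nodes. Removing both leaves the client with one recipient, so it can no longer secret share its values among the nodes. We instead let the dummies hide the values as well as the keys.

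## 5 Protocol Description

### 5.1 Data Collection Phase

A pair $\langle k,v\rangle$ is encoded by the *label* $(k,0)$, together with the label $(k,i)$ for each $i\in\{1,\dots,B\}$ such that the $i$th least significant bit of $v$ is one. A client's data becomes a vector $x\in\{0,1\}^d$ with $|x|\le s$, where

$$d=n(B+1),\qquad s=\lambda(B+1).$$

Let $\sigma$ be the sum of the clients' vectors, and fix a prime $Q>m2^B$.

**Protocol 1 (Data collection).** The parameter is a distribution $h$ on $\mathbb N^{d\times\ell}$.

1. Each client chooses one node uniformly at random. It sends each of its labels to that node as a separate anonymous message.
2. The dummy generator samples $W\sim h$. It anonymously sends $W_{aj}$ copies of label $a$ to node $j$.
3. The generator additively shares the vector $\big(-\sum_jW_{aj}\big)_a\in\mathbb Z_Q^d$ among all $\ell$ nodes.
4. Each node adds its share to the histogram of labels that it received.

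*Correctness.* The histograms add up to $\sigma$ plus the dummy totals, and the shares cancel those totals. The nodes therefore hold additive shares of $\sigma$. They locally obtain shares of $q_k=\sigma_{(k,0)}$ and $S_k=\sum_{i=1}^B2^{i-1}\sigma_{(k,i)}$, both of which are less than $Q$.

### 5.2 Multi-party Computation Phase

In the **basic protocol**, the entries of $W$ are independent with $\Pr[W_{aj}=w]=(1-\theta)\theta^w$, for some $\theta\in(0,1)$. The nodes evaluate $M$ on the shared totals. We abbreviate the result as $M(\sigma)$.

The **guarded protocol** has parameters $\eta>0$ and $\alpha\in(0,1)$. Set $b=b_0+b_1$, where

$$b_0=\left\lceil\frac1\eta\ln\Big(1+\frac{2|\mathcal Y|}{\alpha}\Big)\right\rceil,\qquad b_1=\left\lceil\frac s\eta\ln\frac{2d\ell}{\alpha}\right\rceil.$$

**Protocol 2 (Guarded computation).**

1. Run Protocol 1 with independent entries satisfying $\Pr[W_{aj}=w]\propto e^{-\eta|w-b|/s}$ for $w\in\mathbb N$.
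2. Let $u=u(W)$ be the smallest entry of $W$. The generator additively shares a bit that equals one with probability
$$\varphi(u)=\frac{e^{\eta u}-1}{e^{\eta u}-1+|\mathcal Y|}.$$
3. Without opening the bit, the nodes output $M(\sigma)$ if it is one, and a uniform element of $\mathcal Y$ otherwise.

For Theorem 8.2, we also allow each client to participate only with probability $\beta$ and otherwise stay silent. Then $\sigma$ sums over the participants. Unless stated otherwise, $\beta=1$.

### 5.3 Implementation Considerations

Instead of a separate party, $c+1$ of the nodes can each run the dummy generator through the anonymous channel. In Protocol 2, the nodes then use the product of the generators' bits. At least one generator lies outside any coalition, which is all that the proofs need. The number of dummies and the bound $\alpha$ below grow by a factor of $c+1$.

## 6 Privacy

A coalition misses a client entirely with probability $1-p$, however much data the client holds. This limits how much the client's presence can decrease the probability of an observation. The dummies limit how much it can increase that probability.

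**Theorem 6.1.** *The basic protocol is exact, and its leakage satisfies $\epsilon_L$-DP with*

$$\epsilon_L=\ln\max\left\{\frac1{1-p},\ 1-p+p\,\theta^{-s}\right\}.$$

*In particular, the choice $\theta=\kappa^{-1/s}$ gives*

$$\epsilon_L=\epsilon^*=\ln\frac{\ell}{\ell-c}.$$

*No exact upload protocol has $\epsilon$-DP leakage for any $\epsilon<\epsilon^*$.*

The proof is in Appendix A. The guarantee holds even if the coalition knows the inputs and coins of all other clients.

## 7 Security

We now consider the whole view. Composition gives $(\epsilon^*+\epsilon_0)$-DP for the basic protocol. The guarded protocol avoids this sum by never incurring the two losses together. When all dummy counts are positive, the leakage is very small. When some count is zero, the leakage can reach $\epsilon^*$, but the output is independent of the data. The function $\varphi$ passes between these cases slowly enough to preserve pure DP.

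**Theorem 7.1.** *Let $M$ be $\epsilon_0$-DP with finite range. In the guarded protocol with participation probability $\beta\in(0,1]$, the view satisfies $\epsilon$-DP with*

$$\epsilon=\max\left\{\ln\frac1{1-\beta p},\ \epsilon_0+2\eta\right\}.$$

*For $\beta=1$, this is $\max\{\epsilon^*,\epsilon_0+2\eta\}$. The output equals $M(\sigma)$ except on an event of probability at most $\alpha$ that depends only on the generator's coins. The expected number of dummies is at most $d\ell(b+s/\eta)$.*

The proof is in Appendix B.

The ideal functionality can be realized against $c$ semi-honest nodes with statistical security if $c<\ell/2$ [16], and with computational security for any $c<\ell$ assuming oblivious transfer [17]. The real view is then indistinguishable from a post-processing of the ideal view. Hence the same $\epsilon$ holds with a negligible additive term, which is the computational DP guarantee [18] used in [1].

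## 8 Evaluation

Our evaluation is theoretical.

### 8.1 Our Protocol

*Communication.* A client sends at most $B+1$ labels per pair. At leakage $\epsilon^*$, the expected number of dummies in the basic protocol is

$$\frac{d\ell}{\kappa^{1/s}-1}\le\frac{d\ell s}{\ln2}.$$

This does not depend on the number of clients. The correction adds $d\ell$ field elements.

One might hope to use fewer dummies by correlating them across keys and nodes. We settle this question for frequency estimation over large domains. Call an upload protocol with $B=0$ *plain* if every anonymous message is a key and each client sends exactly the keys it holds, once each. The choice of recipients and the joint distribution of the dummies are arbitrary. Let $D(n)$ be the infimum of the expected number of dummies over plain protocols with $\epsilon^*$-DP leakage.

Call a distribution $g$ on $\mathbb N^\ell$ *admissible* if its marginal $g_C$ on each coalition $C$ satisfies

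$$\sum_{j\in C}g_C(z-e_j)^\lambda\le c\kappa\,g_C(z)^\lambda\qquad\text{for all }z\in\mathbb N^C,\tag{4}$$

where $e_j$ is the $j$th unit vector. Let $D^*$ be the infimum of $\mathbb E_{z\sim g}|z|$ over admissible $g$.

**Theorem 8.1.** *Fix $\ell$, $c$, and $\lambda$. Then $D(n)\le nD^*$ for every $n$, and $D(n)/n\to D^*$ as $n\to\infty$. Moreover:*

1. *If $c=1$, then $D^*=\ell/(\kappa^{1/\lambda}-1)$.*
2. *If $\lambda=1$, then $D^*=(\ell-c)/c$.*
3. *If $\lambda\ge2$ and $c\le\ell/2$, then $\ell(\lambda-1)/9\le D^*\le\ell\lambda/\ln2$.*

Thus the basic protocol has the optimal leading constant in case 1 and the optimal order in case 3. The proof is in Appendix C.

*Computation.* Aggregation is local. The MPC evaluates $M$ and, in the guarded protocol, samples a uniform output and selects between the two. For frequencies and means at fixed precision, this takes $O(n)$ multiplications, as in [1].

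*Accuracy.* For any total budget $\epsilon\ge\epsilon^*$, take $\epsilon_0=\epsilon-2\eta$ in Theorem 7.1. Except with probability $\alpha$, the output is that of the Laplace mechanism with scale $\Delta/(\epsilon-2\eta)$. Both $\eta$ and $\alpha$ can be arbitrarily small, even when $\epsilon=\epsilon^*$. For smaller budgets, the error must grow with the number of clients.

**Theorem 8.2.** *Fix $n,\lambda,B,\ell,c$ and $0<\epsilon<\epsilon^*$, and let $\beta=(1-e^{-\epsilon})/p<1$. Consider the worst-case mean squared error in estimating one frequency $q_k$ on datasets with at most $m$ clients. Let $E(m)$ be its infimum over upload protocols with $\epsilon$-DP views. Then $E(m)\ge m(1-\beta)/4$ for every $m$, and*

$$E(m)=(1+o(1))\,\frac{1-\beta}{\beta}\,m\qquad\text{as }m\to\infty.$$

*Both lower bounds hold even if only the leakage must be $\epsilon$-DP.*

The proof is in Appendix D.

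### 8.2 Comparison with Other Work

The table compares the smallest leakage available from each approach. The third column is the limit (3) for independent selection, which corresponds to the guarantee of [4].

| $(\ell,c)$ | Bound (1) from [1] | Limit for independent selection | Theorem 6.1 |
|---|---|---|---|
| $(3,1)$ | $1.19\lambda$ | $1.10\lambda$ | $0.405$ |
| $(5,1)$ | $0.76\lambda$ | $0.51\lambda$ | $0.223$ |
| $(30,1)$ | $0.51\lambda$ | $0.069\lambda$ | $0.034$ |
| $(20,5)$ | $2.06\lambda$ | $2.05\lambda$ | $0.288$ |
| $(4,2)$ | $\infty$ | $\infty$ | $0.693$ |

## 9 Discussion

*Costs.* Our protocols generally send more dummies than [1]. The basic protocol uses $O(n\ell\lambda(B+1)^2)$ of them. The guarded protocol uses a number roughly quadratic in $n$ when it publishes $n$ statistics, since $\ln|\mathcal Y|$ is then linear in $n$. We do not prove that the dependence on $B$ or this quadratic cost is necessary. Also, our values are protected by DP and rely on the anonymous channel, whereas the value shares in [1] are perfectly hiding.

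*Privacy Limitations.* Our lower bound uses the fact that a removed client is silent. If the set of clients is public and clients without data also send messages, then full padding has no leakage. With visible keys, however, crossing the threshold by any fixed amount requires a comparable number of messages.

**Claim 9.1.** *Suppose that clients without data may send messages, that each message shows one key, and that a client holding $k$ always sends a message showing $k$. If the leakage is $\epsilon$-DP with respect to emptying one client, then an empty client sends at least $n(1-e^{\epsilon-\epsilon^*})/p$ messages in expectation.*

*Proof.* Fix $k$. Let $a_C$ and $a'_C$ be the probabilities that an empty client and a client holding $k$, respectively, send no message showing $k$ to $C$. The argument of Lemma 4.1, applied to these messages, gives $a_C\le e^\epsilon a'_C$. The average of $a'_C$ over coalitions is at most $1-p$. The average of $a_C$ is at least $1-pt_k$, where $t_k$ is the expected number of such messages from an empty client. Hence $pt_k\ge1-e^{\epsilon-\epsilon^*}$, and we sum over $k$. ∎

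## 10 Related Work

*Differentially Private Statistics over Key-Value Data.* PrivKV [2] and PCKV [3] work in the local model. The architecture we study, and the insight that random selection of nodes supplies subtractive noise, are due to Humphries et al. [1]. Murakami et al. [4] obtain pure DP by having a shuffler discard records at random and add geometric dummies. They extend their framework to large domains and key-value data [5], and to trusted processors [6]. Their pure-DP protocols incur sampling error, while ours retains every record when $\epsilon\ge\epsilon^*$.

*Dummies and Observable Counts.* Shifted geometric padding for MPC leakage appears in Mazloom and Gordon [13]. Assigning each client to one random bin is known as random allocation [8]. Feldman, McMillan, and Talwar [7] combine it with dummies and analyze counts and outputs jointly. Their adversary sees the count of every bin, and their guarantees are approximate DP. Noise messages that cancel in the aggregate are used by Ghazi et al. [11]. Ghazi, Kumar, and Manurangsi [12] obtain pure DP in the shuffle model by also letting clients occasionally stay silent.

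*Obtaining Pure Differential Privacy.* Mixing an output with the uniform distribution is a known route to pure DP [9, 10]. Our guarded protocol builds on this idea, with a mixing weight that depends on the hidden dummy counts. Ratliff and Vadhan [14] study a related obstruction in which running time reveals the size of a dataset.

## 11 Conclusion

The optimal leakage for exact aggregation in the selective MPC architecture is $\ln\frac{\ell}{\ell-c}$. It depends only on the fraction of colluding nodes. The same value separates budgets that permit the accuracy of a trusted curator from budgets at which the error must grow with the square root of the number of clients.

## A Proof of Privacy

*Proof of Theorem 6.1.* Exactness was shown in Section 5.1. Fix a coalition $C$ and neighbouring datasets, where the additional client has vector $x$ and chooses node $J$. Condition on the coins of all other clients, and of all dummy generators except one outside $C$. These coins have the same distribution under both datasets, so it suffices to prove the bound conditionally.

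The coalition holds at most $\ell-1$ shares of the remaining generator's correction. They are uniform and independent of $(W,J)$, so we may omit them. Let $x^{(j)}$ be the matrix with $x$ in column $j$ and zeros elsewhere. Define

$$V=\begin{cases}W+x^{(J)}&\text{if the additional client is present and }J\in C,\\ W&\text{otherwise.}\end{cases}$$

The coalition's histograms are its columns of $V$ plus a fixed matrix. It is therefore enough to show that $V$ is private.

Without the client, $V$ has mass function $P(V)=h(V)$. With the client, it has mass function

$$P'(V)=(1-p)\,h(V)+\frac1\ell\sum_{j\in C}h\big(V-x^{(j)}\big).\tag{5}$$

For geometric dummies, $h(V-x^{(j)})/h(V)$ is either $0$ or $\theta^{-|x|}\le\theta^{-s}$. Hence

$$1-p\le\frac{P'(V)}{P(V)}\le1-p+p\,\theta^{-s},$$

which gives the formula for $\epsilon_L$. When $\theta^{-s}=\kappa$, both terms of the maximum equal $e^{\epsilon^*}$ by (2).

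For the converse, let $\epsilon<\epsilon^*$, so that $(1-e^{-\epsilon})/p<1$. By Lemma 4.1, a client holding key $k$ is silent with positive probability. Conditioned on this event, everything that the nodes receive is distributed as if the client were absent. The nodes therefore cannot recover $q_k$ with probability one on both datasets. ∎

## B Proof of Security

*Proof of Theorem 7.1.* Write $M_\sigma(y)=\Pr[M(\sigma)=y]$. Given $W$ with smallest entry $u$, the output has mass function

$$\nu_{u,\sigma}(y)=\varphi(u)M_\sigma(y)+\frac{1-\varphi(u)}{|\mathcal Y|}=\frac{e^{\eta u}M_\sigma(y)+1-M_\sigma(y)}{e^{\eta u}+|\mathcal Y|-1}.$$

This function is positive and has three properties.

- **(a)** $\nu_{0,\sigma}$ is uniform, because $\varphi(0)=0$.
- **(b)** $\nu_{u,\sigma+x}(y)/\nu_{u,\sigma}(y)\in[e^{-\epsilon_0},e^{\epsilon_0}]$ for every client vector $x$, because $\nu_{u,\cdot}$ is a post-processing of $M$.
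- **(c)** $\nu_{u+1,\sigma}(y)/\nu_{u,\sigma}(y)\in[e^{-\eta},e^{\eta}]$. Indeed, increasing $u$ by one multiplies the numerator and the denominator of the last fraction by factors in $[1,e^\eta]$.

Condition and define $V$ as in Appendix A, with $V=W$ if the client stays silent. The coalition's shares, including those of the bit, are independent of $V$ and the output, so we again omit them. Let $\sigma$ now be the sum over the other participating clients. Without the additional client, the pair $(V,y)$ has mass function

$$P(V,y)=h(V)\,\nu_{u(V),\sigma}(y).$$

With the client, it has mass function

$$\begin{aligned}P'(V,y)={}&(1-\beta)\,h(V)\,\nu_{u(V),\sigma}(y)+\beta(1-p)\,h(V)\,\nu_{u(V),\sigma+x}(y)\\&+\frac\beta\ell\sum_{j\in C}h\big(V-x^{(j)}\big)\,\nu_{u(V-x^{(j)}),\,\sigma+x}(y),\end{aligned}\tag{6}$$

where terms with a negative entry are zero. The coefficients in (6) sum to one. Whenever $V-x^{(j)}$ is non-negative, it differs from $V$ by one in at most $s$ entries, so

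$$e^{-\eta}\le h\big(V-x^{(j)}\big)/h(V)\le e^\eta.\tag{7}$$

First, suppose $u(V)=0$. Every non-negative $V-x^{(j)}$ also has smallest entry zero. By (a), all output distributions in (6) are uniform. Then (7) gives

$$1-\beta p\le P'(V,y)/P(V,y)\le e^\eta.$$

The same bounds hold for all $V$ if there are several generators and one of the conditioned bits is zero, since the output is then uniform.

Next, suppose $u(V)\ge1$. Since $x$ is binary, every $V-x^{(j)}$ is non-negative and has smallest entry $u(V)$ or $u(V)-1$. Applying (b), (c), and (7) to each term of (6) gives

$$e^{-\epsilon_0-2\eta}\le P'(V,y)/P(V,y)\le e^{\epsilon_0+2\eta}.$$

The two cases prove the privacy statement.

For the remaining statements, let $\theta=e^{-\eta/s}$. The normalizing constant of an entry of $W$ is at least $\sum_{i\ge0}\theta^i$. Therefore

$$\Pr[W_{aj}<b_0]\le\frac{\sum_{i>b_1}\theta^i}{\sum_{i\ge0}\theta^i}\le\theta^{b_1}\le\frac\alpha{2d\ell}.$$

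By the union bound, $u(W)\ge b_0$ except with probability $\alpha/2$. For $u\ge b_0$, we have $1-\varphi(u)\le|\mathcal Y|/(e^{\eta u}-1)\le\alpha/2$. The bit is thus zero with probability at most $\alpha$. Finally,

$$\mathbb E[W_{aj}]\le\mathbb E[W_{aj}\mid W_{aj}\ge b]=b+\frac\theta{1-\theta}\le b+\frac s\eta.\qquad∎$$

## C The Optimal Number of Dummies

We prove Theorem 8.1 in four steps.

### C.1 The selection step is forced

Consider a plain protocol with $\epsilon^*$-DP leakage. Let $T$ be the set of nodes contacted by a client with a fixed nonempty input. Lemma 4.1 gives $\Pr[T\cap C\ne\emptyset]\le p$ for every coalition $C$.

A random coalition meets a fixed set with probability $p$ if the set is a singleton, and with greater probability if it is larger. So $T$ is almost surely a singleton $\{J\}$, and $\Pr[J\in C]=p$ for every $C$. Comparing coalitions that differ in one node shows that $J$ is uniform. Clients therefore behave exactly as in Protocol 1.

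Let $h_C$ be the distribution of the dummy counts received by $C$. For a set $A$ of keys, let $1_A$ be its indicator vector. Comparing the empty dataset with a single client, the version of (5) for $h_C$ and identity (2) give

$$\sum_{j\in C}h_C\big(Z-1_A^{(j)}\big)\le c\kappa\,h_C(Z)\qquad\text{for all }C,\ Z\in\mathbb N^{n\times C},\ |A|\le\lambda.\tag{8}$$

Conversely, (8) implies that Protocol 1 has $\epsilon^*$-DP leakage, by the argument of Appendix A restricted to the columns in $C$.

### C.2 Upper bound

Draw the rows of $W$ independently from an admissible $g$. If some row $Z_k$ has $g_C(Z_k)=0$, then (4) gives $g_C(Z_k-e_j)=0$ for all $j\in C$, and both sides of (8) vanish.

Otherwise, put $a_{kj}=g_C(Z_k-e_j)/g_C(Z_k)$. Hölder's inequality, with $\lambda-|A|$ additional factors equal to one, gives

$$\frac1c\sum_{j\in C}\prod_{k\in A}a_{kj}\le\prod_{k\in A}\Big(\frac1c\sum_{j\in C}a_{kj}^\lambda\Big)^{1/\lambda}\le\kappa^{|A|/\lambda}\le\kappa.$$

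This is (8), so $D(n)\le nD^*$. Independent geometric coordinates with $\theta=\kappa^{-1/\lambda}$ are admissible. Hence

$$D^*\le\frac{\ell}{\kappa^{1/\lambda}-1}\le\frac{\ell\lambda}{\ln2}.\tag{9}$$

### C.3 Lower bound

Let $h$ be any distribution satisfying (8). Fix $C$ and $z\in\mathbb N^C$, and let $N_z(Z)$ count the rows of $Z$ equal to $z$. Consider all pairs $(Z,A)$ such that $|A|=\lambda$ and every row of $Z$ indexed by $A$ equals $z$. Multiply (8) by $N_z(Z)\big/\binom{N_z(Z)}\lambda$ and sum over these pairs. The right side is at most $c\kappa\,\mathbb E N_z$, where expectations are under $h_C$.

In the $j$th term on the left, substitute $Z'=Z-1_A^{(j)}$. The set $A$ now ranges over the $\lambda$-subsets of the rows of $Z'$ equal to $z-e_j$, and $N_z(Z)=N_z(Z')+\lambda$. That term is therefore

$$\mathbb E\left[\binom{N_{z-e_j}}\lambda\frac{N_z+\lambda}{\binom{N_z+\lambda}\lambda}\right]\ge\mathbb E\left[\frac{(N_{z-e_j}-\lambda)_+^\lambda}{(N_z+\lambda)^{\lambda-1}}\right]\ge\frac{(\mathbb EN_{z-e_j}-\lambda)_+^\lambda}{(\mathbb EN_z+\lambda)^{\lambda-1}}.$$

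Here $v_+=\max\{v,0\}$. The last step is Jensen's inequality for the function $(v,w)\mapsto v_+^\lambda/w^{\lambda-1}$, which is jointly convex on $w>0$. If $z_j=0$, the term and all three expressions are zero.

Let $g^{(n)}$ be the distribution of a uniformly chosen row of $W\sim h$. Then $\mathbb EN_z=n\,g^{(n)}_C(z)$, and we obtain

$$\sum_{j\in C}\Big(g_C^{(n)}(z-e_j)-\frac\lambda n\Big)_+^\lambda\le c\kappa\,g_C^{(n)}(z)\Big(g_C^{(n)}(z)+\frac\lambda n\Big)^{\lambda-1}.\tag{10}$$

The mean of $|z|$ under $g^{(n)}$ is the expected number of dummies divided by $n$. Choose a sequence of protocols with $n\to\infty$ along which this mean tends to $\liminf D(n)/n$, which is finite by (9).

Bounded means make the sequence $g^{(n)}$ tight on the countable set $\mathbb N^\ell$. A subsequence therefore converges in total variation to a distribution $g$. Taking limits in (10) shows that $g$ is admissible. By Fatou's lemma,

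$$D^*\le\mathbb E_{z\sim g}|z|\le\liminf_{n\to\infty} D(n)/n.$$

Together with C.2, this proves $D(n)/n\to D^*$.

### C.4 Evaluating the optimum

Let $g$ be admissible.

*The case $c=1$.* With $\theta=\kappa^{-1/\lambda}$, condition (4) reads $\Pr[z_j=w]\ge\theta\Pr[z_j=w-1]$. Summing over tails and using induction gives $\Pr[z_j\ge w]\ge\theta^w$. Thus $\mathbb Ez_j\ge\theta/(1-\theta)$ for each $j$, which matches the first bound in (9).

*The case $\lambda=1$.* Let $z_C$ be the restriction of $z$ to $C$. For $w\ge1$, summing (4) over $|z_C|\ge w$ gives
$$\Pr[|z_C|\ge w-1]\le\kappa\Pr[|z_C|\ge w].$$
Hence $\mathbb E|z_C|\ge1/(\kappa-1)=1-p$. Averaging over $C$ gives $\mathbb E|z|\ge(1-p)/p=(\ell-c)/c$.

To attain this, draw the total $|z|$ with mass function $p(1-p)^w$, and send each dummy to an independent uniform node. The total received by $C$ is geometric with ratio $p(1-p)/(p+p(1-p))=1/\kappa$. Consequently, for $z\in\mathbb N^C$,

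$$g_C(z)\propto(c\kappa)^{-|z|}\frac{|z|!}{\prod_jz_j!},\qquad\text{and}\qquad\frac{g_C(z-e_j)}{g_C(z)}=c\kappa\frac{z_j}{|z|}\quad\text{for }z\ne0.$$

Summing over $j$ proves (4), which is trivial at $z=0$.

*The case $\lambda\ge2$.* Let $\tau(w)=\frac1c\sum_{j\in C}\Pr[z_j\ge w]$. By (4), $g_C(z-e_j)$ vanishes whenever $g_C(z)$ does. For $w\ge1$, Hölder's inequality and (4) therefore give

$$\tau(w-1)=\frac1c\sum_{j\in C}\mathbb E_{z\sim g_C}\left[\frac{g_C(z-e_j)}{g_C(z)}\,\mathbf 1[z_j\ge w]\right]\le\kappa^{1/\lambda}\,\tau(w)^{1-1/\lambda}.$$

Equivalently, $\tau(w)/\kappa\ge(\tau(w-1)/\kappa)^{\lambda/(\lambda-1)}$. Since $\tau(0)=1$, it follows that

$$\tau(w)\ge\kappa^{1-(\lambda/(\lambda-1))^w}\ge\kappa^{-2}\qquad\text{for }1\le w\le\lambda-1.$$

Summing over $w$ and averaging over $C$ gives $\mathbb E|z|\ge\ell(\lambda-1)/\kappa^2$. If $c\le\ell/2$, then $\kappa\le3$. The upper bound is (9). ∎

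## D Accuracy Below the Threshold

*Proof of Theorem 8.2.* Consider $q\le m$ clients with the same input, which contains key $k$. By Lemma 4.1, each sends a message with some probability $\beta'\le\beta$. Given the number of clients who do so, the distribution of everything that the nodes receive does not depend on $q$. This number can be simulated from $U\sim\mathrm{Bin}(q,\beta)$ by retaining each success with probability $\beta'/\beta$.

Every protocol thus yields a randomized estimator of $q$ from $U$ with the same error. We may clip it to $[0,m]$ and set it to $m$ when $U>m$. Under any prior on $q$, its mean squared error is at least $\mathbb E\,\mathrm{Var}(q\mid U)$.

*The bound for every $m$.* Take $q\sim\mathrm{Bin}(m,1/2)$. Given $U$, the difference $q-U$ is $\mathrm{Bin}\big(m-U,\frac{1-\beta}{2-\beta}\big)$. Hence

$$\mathbb E\,\mathrm{Var}(q\mid U)=m\Big(1-\frac\beta2\Big)\frac{1-\beta}{(2-\beta)^2}\ge\frac{m(1-\beta)}4.$$

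*The asymptotic lower bound.* Fix $\zeta\in(0,1)$. Let $\Lambda$ have the gamma distribution with shape $a=\sqrt m$ and rate $\rho=a/((1-\zeta)m)$. Given $\Lambda$, let $q$ be Poisson with mean $\Lambda$. Then $U$ and $q-U$ are conditionally independent Poisson variables with means $\beta\Lambda$ and $(1-\beta)\Lambda$. The posterior of $\Lambda$ given $U$ is gamma with shape $a+U$ and rate $\rho+\beta$. Therefore

$$\begin{aligned}\mathbb E\,\mathrm{Var}(q\mid U)&=(1-\beta)\,\mathbb E\Lambda+(1-\beta)^2\frac{a+\beta\,\mathbb E\Lambda}{(\rho+\beta)^2}\\&=(1-\zeta)\,m\left(1-\beta+\frac{(1-\beta)^2}{\rho+\beta}\right).\end{aligned}$$

As $\rho\to0$, the last factor tends to $(1-\beta)/\beta$.

It remains to remove the contribution of $q>m$, which is at most $\mathbb E[q^2\mathbf 1[q>m]]$. The generating function of $q$ gives $\mathbb E(1+\zeta\rho)^q=(1-\zeta)^{-a}$. By Markov's inequality,

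$$\Pr[q>m]\le\exp\left(-a\Big(\frac\zeta{1-\zeta}+\ln(1-\zeta)-o(1)\Big)\right)=e^{-\Omega(\sqrt m)}.$$

Since $\mathbb Eq^4=O(m^4)$, the Cauchy–Schwarz inequality shows that this contribution is $o(1)$, uniformly over estimators. Thus $\liminf E(m)/m\ge(1-\zeta)(1-\beta)/\beta$, and we let $\zeta\to0$.

*The upper bound.* Run the guarded protocol with participation probability $\beta$ and with $\epsilon_0=\epsilon/2$, $\eta=\epsilon/4$, and $\alpha=m^{-2}$. Let $M$ add Laplace noise of scale $2/\epsilon$ to the participants' count for key $k$, divide by $\beta$, and return the nearest element of $\{0,\dots,m\}$. Since $1-\beta p=e^{-\epsilon}$, Theorem 7.1 shows that the view is $\epsilon$-DP.

Before rounding, the estimate is unbiased with variance $q_k(1-\beta)/\beta+8/(\epsilon\beta)^2$. Rounding and clipping increase the root mean squared error by at most $1/2$. The uniform output adds at most $\alpha m^2=1$ to the mean squared error. Hence $E(m)\le m(1-\beta)/\beta+O(\sqrt m)$. ∎
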